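# A Square-Root Law in the Local Differential Privacy Model, and Linear Regression over General Constraint Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study linear regression under Local Differential Privacy (LDP) when the regression vector lies in a general constraint set. Our main result is an information inequality that needs no regularity of the statistical model. If the records $X_1,\dots,X_n$ are i.i.d. given a finite-valued parameter $V$, then the transcript $\Pi$ of every sequentially interactive $\epsilon$-LDP protocol satisfies**

$$I(V;\Pi)\le 2\sinh(\epsilon/2)\sqrt{n\,I(V;X_1)}.$$

**For fully interactive protocols it holds with the factor $2\epsilon e^{2\epsilon}$. Thus local privacy multiplies the classical Fano bound on the sample size by the logarithm of the number of hypotheses. We apply this to regression with isotropic sub-Gaussian covariates, sub-Gaussian noise and $\epsilon\le1$. For every compact constraint set in the unit ball, the sample complexity is at least quadratic in the local entropy. For symmetric convex sets, we also determine the non-interactive and the label-private rates up to logarithmic factors that do not involve the dimension. For these sets, interaction saves at most a power $3/2$ in the normalized sample size, up to logarithmic factors and a constant factor in accuracy. This exponent is sharp.**

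***Index Terms*—Local differential privacy, linear regression, mutual information, metric entropy, interaction.**

## I. Introduction

High dimensional regression is possible because the regression vector has structure. Without privacy, the value of a structural assumption is measured by metric entropy, whatever form the assumption takes [2]–[4].

In the local model of differential privacy, every user randomizes a record before the server sees it. Here the value of structure is much less clear. Wang and Xu [1] showed that even a $1$-sparse vector in $\mathbb R^p$ requires $\Omega(p)$ users when whole records are protected. They contrasted this with a logarithmic dependence on $p$ when only the responses are protected. In their discussion of private risk minimization, they also asked which constraint sets allow a bound free of $\mathrm{Poly}(p)$.

Their work suggests three questions about estimation over a general constraint set. How much more does it cost to protect the covariates as well as the responses? When can $\mathrm{Poly}(p)$ be avoided? How much can interaction help?

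The main obstacle is the lower bound. The basic private Fano inequality [5] bounds the information in a transcript by a quantity linear in $n$, and so only replaces $n$ by $n\epsilon^2$. Sharper interactive bounds use product structure or conditions on score functions, which a general set need not offer. We show that, in every model, the information grows at most like $\sqrt n$.

We obtain the following results.

- We prove the square-root law for a finite-valued parameter and conditionally i.i.d. records (Theorem 1). Let $J$ be the information in one record. Where Fano's inequality requires $\Omega(\log|\mathcal V|/J)$ records to identify one of $|\mathcal V|$ hypotheses, a fully interactive protocol with $\epsilon\le1$ requires $\Omega(\log^2|\mathcal V|/(\epsilon^2J))$. For sequential protocols the law also covers Rényi privacy of order $2$ and communication constraints. It fails for every Rényi order in $(1,2)$.
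- We then consider isotropic sub-Gaussian regression over a compact subset of the unit ball, with $\epsilon\le1$. If the set has local entropy $\mathsf H$ at scale $\alpha$, accuracy $\alpha/3$ requires $\Omega(\mathsf H^2/(\alpha^2\epsilon^2))$ users (Theorem 3). For symmetric convex sets, $\tilde O(\mathsf H/(\alpha^2\epsilon^2))$ users give accuracy $6\alpha$ when only responses are private (Theorem 8).
- For symmetric convex sets in this model, a trace minimization problem determines the non-interactive error up to logarithmic factors. A simpler one decides whether $\mathrm{Poly}(p)$ can be avoided. If $u/(\alpha^2\epsilon^2)$ users give accuracy $\alpha/3$ with interaction, then $\tilde O(u^{3/2}/(\alpha^2\epsilon^2))$ give accuracy $6\alpha$ without it. The exponent cannot be lowered.

Our upper bounds concern sample size only. We do not claim that the estimators run in polynomial time.

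## II. Related Work

Duchi, Jordan and Wainwright [5] introduced private versions of the Le Cam, Fano and Assouad methods. Their variational Fano bound captures the dimension, but applies to non-interactive protocols. Interactive lower bounds were later obtained from product structure [6], from orthogonality or sub-Gaussianity conditions on hypercubes of distributions [7], and from Fisher information [8]. For general classes, the statistical query dimensions of Feldman [9] and the decision-estimation framework of Chen and Rakhlin [10] give upper and lower bounds that differ by a factor of log-cardinality type. Recent general bounds for functional estimation appear in [11]. To our knowledge, no earlier lower bound is quadratic in the entropy of an arbitrary model.

Zhu et al. [12] extended the lower bounds of [1] to general sparsity, and Zhang et al. [13] studied the shuffle model. Chua et al. [14] treated convex optimization with locally private labels. Edmonds, Nikolov and Ullman [15] described non-interactive linear query release by factorization norms. Acharya et al. [16] found a gap of power $3/2$ between interactive and non-interactive estimation of block-sparse means. Theorem 7 adapts their example. Our contribution there is that no symmetric convex set has a larger gap.

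Our proofs use several known ideas. The relation between maximal correlation and envelopes of entropy differences is due to Ahlswede and Gács [17] and Anantharam et al. [18]. Reducing correlations by revealing a little information appears in [19], [20]. Our estimator is a polyhedral estimate in the sense of Juditsky and Nemirovski [21], and our randomizer is an anisotropic version of the one in [5].

## III. Preliminaries

Logarithms are natural, and $c,C$ are positive absolute constants that may change between uses. We write $Ph=\int h\,dP$. For a positive semidefinite matrix $M$, let $\|u\|_M^2=u^TMu$, and let $\operatorname{diam}_M$ be the corresponding diameter. Without a subscript, norms and distances are Euclidean.

### A. Fano's Inequality

Let $V$ be uniform on a finite set $\mathcal V$ with $|\mathcal V|\ge2$. If $V$ can be recovered from $\Pi$ with probability at least $0.9$, then

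$$I(V;\Pi)\ge0.9\log|\mathcal V|-0.33\ge0.4\log|\mathcal V|.\tag{1}$$

### B. Local Protocols

User $i$ holds a record $X_i$. A protocol draws public coins and then runs for a bounded number of steps. At step $t$, the coins and the earlier messages determine a user and a channel. If that user's record is $\xi$, the user sends a message with density $Q_t(z\mid\xi)$ with respect to a dominating measure $dz$. The transcript $\Pi$ consists of the coins and the messages.

Such a protocol is **fully interactive**. It is **sequentially interactive** if each user speaks at most once. It is **non-interactive** if, in addition, the channels depend only on the coins.

*Definition 1:* For a user and a transcript prefix, let $\Lambda(\xi)$ be the product of $Q_t(z_t\mid\xi)$ over the steps at which that user spoke. The protocol is $\epsilon$-LDP if $\Lambda(\xi)\le e^\epsilon\Lambda(\xi')$ for all users, all prefixes that can occur, and all $\xi,\xi'$.

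The density of a transcript factors over the users. Hence this is the usual requirement that the transcript be $\epsilon$-differentially private [22].

*Definition 2:* The $\chi^2$-capacity of a channel $Q$ is

$$\sup_P\int\frac{\operatorname{Var}_{X\sim P}\,Q(z\mid X)}{\mathbb E_{X\sim P}\,Q(z\mid X)}\,dz .$$

We use the following bounds on it.

| Constraint on the channel | Bound on the capacity |
|---|---|
| $\epsilon$-LDP | $\sinh^2(\epsilon/2)$ |
| $(2,\log(1+\epsilon^2))$ local Rényi privacy | $\epsilon^2$ |
| $(\kappa,\rho)$ local zero-concentrated privacy | $e^{\kappa+2\rho}-1$ |
| messages of $b$ bits | $2^b-1$ |

Here $(\lambda,\rho)$ local Rényi privacy means $D_\lambda(Q(\cdot\mid\xi)\|Q(\cdot\mid\xi'))\le\rho$ for all $\xi,\xi'$. The zero-concentrated notion requires the bound $\kappa+\rho\lambda$ for every $\lambda>1$.

For the first row, a variable with mean $1$ and values in $[m,e^\epsilon m]$ has variance at most $(e^\epsilon m-1)(1-m)\le\sinh^2(\epsilon/2)$. The next two rows follow from convexity of the $\chi^2$-divergence. The last follows from $Q(z\mid\xi)^2\le Q(z\mid\xi)$.

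## IV. Problem Set-Up

Let $\Theta$ be a compact subset of the unit ball of $\mathbb R^p$. The records $(x_i,y_i)$ are i.i.d., with $y=\langle x,\theta\rangle+\sigma$ and $\theta\in\Theta$. We assume that, for all $u\in\mathbb R^p$ and $t\in\mathbb R$,

$$\mathbb Exx^T=I,\qquad\mathbb Ee^{\langle u,x\rangle}\le e^{\|u\|^2/2},\qquad\mathbb E[e^{t\sigma}\mid x]\le e^{2t^2}.\tag{2}$$

This includes standard Gaussian covariates. It also includes the model of [1], in which $x$ is uniform on $\{\pm1\}^p$, with conditionally centered noise bounded by $2$. **All regression results assume $0<\epsilon\le1$.**

A protocol has *accuracy* $\alpha$ if $\|\hat\theta-\theta\|\le\alpha$ with probability at least $0.9$ under every such distribution. Let $n^{\rm Int}(\alpha)$ and $n^{\rm Nint}(\alpha)$ be the least numbers of users that allow accuracy $\alpha$ with fully interactive and non-interactive $\epsilon$-LDP protocols. Define $n^{\rm Lab}(\alpha)$ in the same way for sequential protocols in which the covariates are public and only the responses are protected.

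An *$\alpha$-packing* is a finite set $\mathcal V\subseteq\Theta$ of at least two points at pairwise distances at least $\alpha$.

*Definition 3:* For $0<\alpha\le\operatorname{diam}\Theta$, let

$$\begin{aligned}
\mathsf H(\alpha)&=\sup\big\{\alpha^2\log|\mathcal V|/(\operatorname{diam}\mathcal V)^2:\ \mathcal V\text{ is an }\alpha\text{-packing}\big\},\\
\mathsf W(\alpha)&=\min_{M\succeq0}\big\{\operatorname{tr}M:\ \|\theta-\theta'\|_M\ge\alpha\text{ for all }\theta,\theta'\in\Theta\text{ with }\|\theta-\theta'\|\ge\alpha\big\},\\
\mathsf T(\alpha)&=\min_{M\succeq0}\big\{\operatorname{tr}M:\ (\operatorname{diam}_M\mathcal V)^2\ge\alpha^2\log|\mathcal V|\text{ for all }\alpha\text{-packings }\mathcal V\big\}.
\end{aligned}$$

The theorems below concern this range of $\alpha$. Beyond it, all three quantities are set to zero.

The quantity $\mathsf H$ is a local entropy. The width $\mathsf W\le p$ measures how many directions are needed to tell distant points apart. For the unit ball and $\alpha\le1/2$, both are of order $p$. We call $\Theta$ *symmetric* if $\Theta=-\Theta$.

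## V. The Square-Root Law

In this section the model is arbitrary. Let $V$ take values in a finite set $\mathcal V$, and let $\{P_v\}$ be any distributions. Given $V$, the records are i.i.d. from $P_V$. Write $J=I(V;X_1)$.

*Theorem 1:* The inequality

$$I(V;\Pi)\le2\sqrt{n\psi J}\tag{3}$$

holds in each of the following cases.

(a) The protocol is sequentially interactive, and every channel has $\chi^2$-capacity at most $\psi$.

(b) The protocol is fully interactive and $\epsilon$-LDP, and $\psi=\epsilon^2e^{4\epsilon}$.

We first give some intuition. Suppose that, under the current posterior, the squared maximal correlation between $V$ and a fresh record is at most $\eta$. Then the next message carries at most $\eta\psi$ nats about $V$.

Interaction can increase this correlation. But whenever it exceeds $\eta$, one can reveal a small amount $\delta$ of information about $V$ that lowers the information in a fresh record by at least $\eta\delta$. Only $J$ nats are available to be removed. So keeping the correlation small throughout the protocol costs at most $J/\eta$ nats. The total is $J/\eta+n\eta\psi$, and optimizing $\eta$ gives (3).

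Combining (1) and (3) gives a private Fano method.

*Corollary 1:* In either case of Theorem 1, recovering a uniform $V$ with probability at least $0.9$ requires

$$n\ge\frac{\log^2|\mathcal V|}{25\,\psi J}.$$

Thus any packing built for the non-private bound $n\ge c\log|\mathcal V|/J$ can be reused unchanged. The next theorem shows that (3) is tight, and that Rényi order $2$ is the exact boundary for its validity.

*Theorem 2:* (a) Let $\epsilon\le1$ and $1/(n\epsilon^2)\le J_0\le n\epsilon^2$. There are a model with $J\le J_0$ and a non-interactive $\epsilon$-LDP protocol with $I(V;\Pi)\ge c\epsilon\sqrt{nJ_0}$.

(b) Let $1<\lambda<2$ and $0<\rho\le1$. For infinitely many $n$, there are a model with $J=\log2$ and a non-interactive $(\lambda,\rho)$ locally Rényi private protocol with $I(V;\Pi)\ge c_{\lambda,\rho}\,n^{1/\lambda}$.

## VI. Keeping Whole Records Private

### A. Lower Bounds

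We begin with the consequence of the square-root law.

*Theorem 3:* For every $\Theta$,

$$n^{\rm Int}(\alpha/3)\ge\frac{c\,\mathsf H(\alpha)^2}{\alpha^2\epsilon^2}.$$

This holds even if $x$ is uniform on $\{\pm1\}^p$ and the noise is independent of $x$, with a known law on $[-1,1]$.

Entropy is not the only obstacle. The unit $\ell_1$ ball has small entropy at constant scales, but $\mathsf W(\alpha)=p$ for $\alpha\le1$. The next bound extends the obstruction found in [1] to all symmetric convex sets.

*Theorem 4:* If $\Theta$ is symmetric and convex, then $n^{\rm Int}(\alpha/3)\ge c\,\mathsf W(\alpha)/(\alpha^2\epsilon^2)$.

Without interaction, the same channels must serve all packings at once.

*Theorem 5:* For every $\Theta$, we have $n^{\rm Nint}(\alpha/3)\ge c\,\mathsf T(\alpha)/(\alpha^2\epsilon^2)$.

The hard instances for Theorems 4 and 5 have Gaussian covariates, and Gaussian noise whose variance depends on $\theta$.

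### B. Upper Bounds for the Non-Interactive Model

*Randomizer $\mathcal R_B$:* On a real input, clip it to $[-B,B]$. Then output $\pm B\coth(\epsilon/2)$, with the probabilities that make the mean equal to the clipped value. This channel is $\epsilon$-LDP, and its output is at most $3B/\epsilon$ in absolute value.

**Algorithm 1** LDP Polyhedral Regression

*Input:* a nonzero matrix $M\succeq0$, a clipping level $B$, and a finite list of tests $(u,r)\in\mathbb R^p\times(0,\infty)$. Put $G=M/\operatorname{tr}M$.

1. User $i$ draws $a_i\sim N(0,G)$. The user sends $a_i$ and $\zeta_i=\mathcal R_B\big(y_i\|x_i\|_G\operatorname{sign}\langle a_i,x_i\rangle\big)$.
2. The server forms $\bar Z=\sqrt{\pi/2}\,\frac{\operatorname{tr}M}{n}\sum_i\zeta_ia_i$.
3. The server returns any $\hat\theta\in\Theta$ with $|\langle u,\bar Z-M\hat\theta\rangle|\le r$ for all tests. If there is none, it returns $0$.

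The algorithm is non-interactive and $\epsilon$-LDP. Its inputs are specified in Appendix D.

*Theorem 6:* Let $\Theta$ be symmetric and convex, and evaluate $\mathsf H,\mathsf W,\mathsf T$ at $\alpha$. With suitable inputs, Algorithm 1 has

(a) accuracy $6\alpha$ with $\dfrac{C\,\mathsf W\mathsf H}{\alpha^2\epsilon^2}\log^2\big(2+\mathsf W\mathsf H/\alpha^2\big)$ users;

(b) accuracy $C\alpha\log(2+\mathsf T/\alpha^2)$ with $\dfrac{C\,\mathsf T}{\alpha^2\epsilon^2}\log^2\big(2+\mathsf T/\alpha^2\big)$ users.

*Corollary 2:* The following hold for symmetric convex sets.

(a) Let $\alpha_n=\inf\{\alpha:\mathsf T(\alpha)\le n\epsilon^2\alpha^2\}$. The best non-interactive accuracy with $n$ users lies between $c\alpha_n$ and $C\alpha_n\log^2(2+n)$.

(b) Fix $\epsilon$ and a sequence of sets $\Theta_p\subset\mathbb R^p$. Then $n^{\rm Int}(\alpha)\le p^{o(1)}$ for every fixed $\alpha$ if and only if $\mathsf W(\alpha)\le p^{o(1)}$ for every fixed $\alpha$.

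(c) If $n=n^{\rm Int}(\alpha/3)$ and $u=n\epsilon^2\alpha^2$, then $n^{\rm Nint}(6\alpha)\le Cn\sqrt u\,\log^2(2+n)$.

Part (c) depends on the square-root law. Removing interaction costs at most a factor of about $\mathsf H$, and Theorem 3 shows that $\mathsf H\le C\sqrt u$. The resulting exponent $3/2$ is attained by a group Lasso ball.

*Theorem 7:* Let $k\ge2$ and $\Theta=\{(\theta_1,\dots,\theta_k):\theta_j\in\mathbb R^k,\ \sum_j\|\theta_j\|\le1\}$. For every fixed $\alpha\le1/6$,

$$n^{\rm Int}(\alpha)\le C_\alpha k^2\log^4(k)/\epsilon^2\qquad\text{and}\qquad n^{\rm Nint}(\alpha)\ge ck^3/\epsilon^2 .$$

## VII. Keeping Only the Responses Private

When the covariates are public, the width plays no role and the entropy appears to the first power.

*Theorem 8:* For every $\Theta$, we have $n^{\rm Lab}(\alpha/3)\ge c\,\mathsf H(\alpha)/(\alpha^2\epsilon^2)$. If $\Theta$ is symmetric and convex, a non-interactive protocol shows that

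$$n^{\rm Lab}(6\alpha)\le\frac{C\,\mathsf H(\alpha)}{\alpha^2\epsilon^2}\log\big(2+\mathsf H(\alpha)/\alpha^2\big).$$

*Remark 1:* Measure sample sizes in units of $1/(\alpha^2\epsilon^2)$. Up to logarithms and constant factors in the accuracy, every symmetric convex set satisfies

$$(n^{\rm Lab})^2\ \lesssim\ n^{\rm Int}\ \le\ n^{\rm Nint}\ \lesssim\ n^{\rm Lab}\,n^{\rm Int}\ \lesssim\ (n^{\rm Int})^{3/2}.$$

In this sense, protecting the covariates at least squares the cost. The Euclidean ball attains the first inequality, by Theorem 6(a).

## VIII. Extension to Other Problems

The definition of $\mathsf H$ makes sense in any metric space, and Theorem 1 does not depend on what a record contains. In particular, each user may hold several observations.

*Theorem 9:* Let $\{P_f\}$ be indexed by a totally bounded metric space $(\mathcal F,d)$, with $\mathrm{KL}(P_f\|P_g)\le\kappa\,d(f,g)^2$. Let each record consist of $m$ independent observations from $P_f$. In either case of Theorem 1, accuracy $\alpha/3$ in the metric $d$ requires

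$$nm\psi\ge\frac{\mathsf H(\alpha)^2}{25\kappa\alpha^2}.\tag{4}$$

Suppose also that the logarithm of the $\alpha$-packing number is of order $\alpha^{-\gamma}$ as $\alpha\to0$, for some $\gamma>0$. Then, for large $nm\psi$, the minimax risk in $d^2$ is $\Omega\big((nm\psi)^{-1/(1+\gamma)}\big)$.

*Remark 2:* The classical equation for the minimax rate is $n\alpha^2\asymp\mathsf H(\alpha)$ [2], [3]. Inequality (4) shows that a locally private rate is no better than the solution of $n\psi\alpha^2\asymp\mathsf H(\alpha)^2$.

For $\beta$-smooth densities on an interval that are bounded away from zero, it gives the exponent $\beta/(\beta+1)$ of [5]. For distributions on $k$ points, it gives $n\gtrsim k^2/(\alpha^2\psi)$ in total variation, for each row of the table in Section III. It applies equally to shape constraints. For example, uniformly bounded convex functions on $[0,1]^q$ have $\gamma=q/2$ in $L_2$ [23]. With uniform design and Gaussian noise, their regression risk is therefore $\Omega\big((nm\psi)^{-2/(2+q)}\big)$.

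## IX. Conclusion

We showed that an $\epsilon$-LDP transcript of $n$ conditionally i.i.d. records carries $O(\epsilon\sqrt{nJ})$ nats about a finite-valued parameter when $\epsilon\le1$. For isotropic sub-Gaussian regression over symmetric convex sets, this gives sharp general relations between label privacy, interactive privacy and non-interactive privacy.

We have not determined the interactive complexity of every such set. In normalized units, our bounds place it between $\max\{\mathsf H^2,\mathsf W\}$ and about $\mathsf W\mathsf H$. Computationally efficient versions of Algorithm 1 also remain open.

## Appendix

### A. Technical Lemmas

For a law $\mu$ on $\mathcal V$, let $P_\mu=\sum_v\mu(v)P_v$. Let $S(\mu)$ be the Shannon entropy of $\mu$, and let $J(\mu)=I(V;X_1)$ when $V\sim\mu$. Take densities $p_v\le1$ with respect to the finite measure $\sum_vP_v$. Then

$$J(\mu)=\sum_v\mu(v)\int p_v\log p_v-\int p_\mu\log p_\mu .$$

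Hence $J$ is continuous, concave and nonnegative. Fix $\eta>0$ and define

$$\varphi=S-J/\eta,\qquad\Psi(\mu)=\max\Big\{\sum_kw_k\varphi(\nu_k):\ \mu=\sum_kw_k\nu_k\Big\}.$$

The maximum is over finite mixtures. It is attained, by Carathéodory's theorem and compactness. Since $\varphi\le S$ and $S$ is concave,

$$S-J/\eta\le\Psi\le S.\tag{5}$$

Call a law $\nu$ *$\eta$-weak* if $\operatorname{Var}_{V\sim\nu}(P_Vh)\le\eta\operatorname{Var}_{P_\nu}(h)$ for all $h\in L_2(P_\nu)$.

*Lemma 1:* Let $\mu=\sum_kw_k\nu_k$ attain $\Psi(\mu)$, with all $w_k>0$. Then every $\nu_k$ is $\eta$-weak. Moreover, let $Z$ be generated from $V\sim\mu$ by any kernel, and let $\mu^Z$ be the posterior. Then

$$\Psi(\mu)-\mathbb E\Psi(\mu^Z)\le\sum_kw_kI_{\nu_k}(V;Z),\tag{6}$$

where $I_\nu$ denotes mutual information under the prior $\nu$ and the same kernel.

*Proof:* Let $\nu=\nu_k$, and let $g$ be a function on $\mathcal V$ with $\mathbb E_\nu g=0$. For small $t$, put $\nu_t=(1+tg)\nu$. Splitting $\nu$ equally into $\nu_t$ and $\nu_{-t}$ cannot improve the mixture. So the second derivative of $\varphi(\nu_t)$ at $0$ is nonpositive.

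Let $\bar g(X)=\mathbb E_\nu[g(V)\mid X]$, where $X\sim P_V$. This function is bounded, and $p_{\nu_t}=(1+t\bar g)p_\nu$. The second derivatives of $S(\nu_t)$ and $J(\nu_t)$ at $0$ are therefore $-\mathbb Eg^2$ and $-\mathbb E\bar g^2$. It follows that $\mathbb E\bar g^2\le\eta\,\mathbb Eg^2$.

Now take $g(v)=P_vh-P_\nu h$. By Cauchy–Schwarz,

$$\mathbb Eg^2=\mathbb E\big[\bar g(X)(h(X)-P_\nu h)\big]\le\sqrt{\eta\,\mathbb Eg^2\operatorname{Var}_{P_\nu}(h)} .$$

Thus $\nu$ is $\eta$-weak.

For (6), draw $K\sim w$, then $V\sim\nu_K$, then $Z$. Given $Z$, the law $\mu^Z$ is a mixture of the posteriors $\nu_K^Z$. Hence $\mathbb E\Psi(\mu^Z)\ge\mathbb E\varphi(\nu_K^Z)$. Given $K=k$, we have

$$\mathbb ES(\nu_k^Z)=S(\nu_k)-I_{\nu_k}(V;Z),\qquad\mathbb EJ(\nu_k^Z)\le J(\nu_k),$$

where the inequality uses concavity of $J$. Averaging over $k$ proves (6). □

Next consider step $t$ of a fully interactive $\epsilon$-LDP protocol, with the history fixed. Let $\Lambda_t$ be the likelihood of the speaker's earlier messages, scaled so that $1\le\Lambda_t\le e^\epsilon$. If the records are i.i.d. from $P$, the speaker's record has conditional law proportional to $\Lambda_t\,dP$. The next message then has density

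$$F_P(z)=\frac{P[\Lambda_tQ_t(z\mid\cdot)]}{P\Lambda_t}.$$

Fix one record $\xi_0$ for the whole protocol, and put

$$h_{P,z}=\Lambda_t\,\big(Q_t(z\mid\cdot)-F_P(z)\big),\qquad d_t(\xi)=\mathrm{KL}\big(Q_t(\cdot\mid\xi)\,\|\,Q_t(\cdot\mid\xi_0)\big).$$

*Lemma 2:* For all laws $P$ and $P'$:

(i) $Ph_{P,z}=0$, $\ |F_{P'}(z)-F_P(z)|\le|P'h_{P,z}|$, and $F_P\le e^{2\epsilon}F_{P'}$.

(ii) $\int P[h_{P,z}^2]/F_P(z)\,dz\le2e^{3\epsilon}P[\Lambda_td_t]$.

(iii) If the records are i.i.d. from $P$, then $\mathbb E\sum_tP[\Lambda_td_t]\le e^\epsilon n\epsilon^2/2$.

*Proof:* Applying Definition 1 before and after the step gives $Q_t(z\mid\xi)\le e^{2\epsilon}Q_t(z\mid\xi')$. Also $P'h_{P,z}=(P'\Lambda_t)(F_{P'}(z)-F_P(z))$. These two facts give (i).

For (ii), note that $F_P(z)$ minimizes $s\mapsto P[\Lambda_t(Q_t(z\mid\cdot)-s)^2]$. Hence

$$P[h_{P,z}^2]\le e^\epsilon P\big[\Lambda_t\,(Q_t(z\mid\cdot)-Q_t(z\mid\xi_0))^2\big].$$

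Now use $F_P(z)\ge e^{-2\epsilon}\sup_\xi Q_t(z\mid\xi)$ and the inequality

$$\frac{(a-b)^2}{\max(a,b)}\le2\big(a\log(a/b)-a+b\big).$$

Integrating over $z$ gives (ii).

For (iii), let $i$ be the speaker at step $t$. Then $P[\Lambda_td_t]\le e^\epsilon\,\mathbb E[d_t(X_i)\mid\text{history}]$. Now fix a dataset and a user $i$. By the chain rule, the expected sum of $d_t(X_i)$ over that user's steps equals the KL divergence between the transcript laws before and after replacing $X_i$ by $\xi_0$. Their log-likelihood ratio $Y$ lies in $[-\epsilon,\epsilon]$ and satisfies $\mathbb Ee^{-Y}=1$. Hoeffding's lemma gives $\mathbb EY\le\epsilon^2/2$. Summing over users proves (iii). □

For $\|\theta\|\le1$, let $P_\theta$ be the regression model with $x\sim N(0,I)$ and independent noise $N(0,4-\|\theta\|^2)$. It satisfies (2).

*Lemma 3:* For every $g\in L_2(P_0)$ there is a matrix $M_g\succeq0$, depending continuously on $g$, such that $\operatorname{tr}M_g\le P_0[g^2]$ and

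$$|P_\theta g-P_{\theta'}g|\le\|\theta-\theta'\|_{M_g}\qquad\text{whenever }\|\theta\|,\|\theta'\|\le1 .$$

*Proof:* Under $P_\theta$, the vector $(x,y/2)$ is Gaussian with covariance $I+E_\theta$. Here $E_\theta$ has zero diagonal blocks and off-diagonal block $\theta/2$. A Gaussian integral gives

$$P_0\Big[\frac{dP_\theta}{dP_0}\frac{dP_{\theta'}}{dP_0}\Big]=\det(I-E_\theta E_{\theta'})^{-1/2}=\sum_{k\ge0}\Big(\frac{\langle\theta,\theta'\rangle}4\Big)^k .$$

So the map $dP_\theta/dP_0\mapsto((\theta/2)^{\otimes k})_{k\ge0}$ extends to a linear isometry on the closed span of the likelihood ratios. Project $g$ onto this span and apply the isometry. This gives symmetric tensors $B_k$ with

$$P_\theta g=\sum_k2^{-k}\langle B_k,\theta^{\otimes k}\rangle,\qquad\sum_k\|B_k\|^2\le P_0[g^2],$$

where tensor norms are Hilbert–Schmidt norms.

Let $B_ku$ denote contraction of one index with $u$. Define $M_g$ by $\|u\|_{M_g}^2=\sum_{k\ge1}\|B_ku\|^2$. Its trace is $\sum_{k\ge1}\|B_k\|^2$. Telescoping $\theta^{\otimes k}-\theta'^{\otimes k}$ gives

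$$|P_\theta g-P_{\theta'}g|\le\sum_{k\ge1}k2^{-k}\|B_k(\theta-\theta')\|.$$

Since $\sum_kk^24^{-k}=20/27$, Cauchy–Schwarz completes the proof. □

*Lemma 4:* Let $\Theta$ be symmetric and convex, and let $M\succeq0$ and $r>0$. Put $D(r)=\{e\in\Theta:\|e\|_M\le r\}$. For a finite set $\mathcal N$, let $U(\mathcal N,r)$ consist of the vectors $d/r$, where $d$ is the Euclidean projection onto $D(r)$ of a point of $\mathcal N$. Then $\|u\|_M\le1$ for all $u\in U(\mathcal N,r)$. If $e\in\Theta$ and $|\langle u,Me\rangle|\le r$ for all these $u$, then

$$\operatorname{dist}(e,D(r))\le\operatorname{dist}(e,\mathcal N).$$

*Proof:* The first claim is immediate. Let $d$ be the projection of $v\in\mathcal N$. Slater's condition holds at $0$. So there is $\lambda\ge0$ such that $d$ minimizes $\|v-\cdot\|^2+\lambda\|\cdot\|_M^2$ over $\Theta$ and $\lambda(r^2-\|d\|_M^2)=0$. First-order optimality gives

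$$\langle v-d,e-d\rangle\le\lambda\langle d,M(e-d)\rangle\le\lambda(r^2-\|d\|_M^2)=0 .$$

Hence $\|e-d\|\le\|e-v\|$. □

### B. Proofs in Section V

*Proof of Theorem 1:* The coins are independent of $V$, so we may fix them. Let $\mu_t$ be the posterior after $t$ steps. By (5),

$$I(V;\Pi)\le J/\eta+\sum_t\mathbb E\big[\Psi(\mu_{t-1})-\Psi(\mu_t)\big].\tag{7}$$

We bound each term using Lemma 1. Recall that $I(V;Z)\le\mathbb E\chi^2(F_V\|F)$ for any density $F$, where $F_v$ is the density of $Z$ given $V=v$.

In case (a), the speaker's record is fresh. For an $\eta$-weak $\nu$,

$$I_\nu(V;Z)\le\int\frac{\operatorname{Var}_\nu\big(P_VQ_t(z\mid\cdot)\big)}{P_\nu Q_t(z\mid\cdot)}\,dz\le\eta\int\frac{\operatorname{Var}_{P_\nu}Q_t(z\mid\cdot)}{P_\nu Q_t(z\mid\cdot)}\,dz\le\eta\psi .$$

By (6), the sum in (7) is at most $\eta n\psi$.

In case (b), take an $\eta$-weak $\nu$ and write $P=P_\nu$. Parts (i) and (ii) of Lemma 2 give

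$$I_\nu(V;Z)\le\int\frac{\mathbb E_\nu(P_Vh_{P,z})^2}{F_P(z)}\,dz\le\eta\int\frac{P[h_{P,z}^2]}{F_P(z)}\,dz\le2\eta e^{3\epsilon}P_\nu[\Lambda_td_t].$$

The right side is linear in $\nu$. So, by (6), the sum in (7) is at most

$$2\eta e^{3\epsilon}\,\mathbb E\sum_tP_{\mu_{t-1}}[\Lambda_td_t]=2\eta e^{3\epsilon}\,\mathbb E\sum_tP_V[\Lambda_td_t]\le\eta ne^{4\epsilon}\epsilon^2 .$$

The last step is Lemma 2(iii), applied conditionally on $V$.

In both cases $I(V;\Pi)\le J/\eta+\eta n\psi$ for all $\eta>0$. Taking the infimum over $\eta$ proves (3). □

*Proof of Theorem 2:* In both parts $V$ is a vector of independent uniform signs, so $I(V;\Pi)\ge\sum_jI(V_j;\Pi)$.

(a) Let $k=\lfloor\epsilon\sqrt{nJ_0}\rfloor$ and $a^2=k/(n\epsilon^2)$. Then $1\le k\le n$ and $a\le1$. Given $V\in\{\pm1\}^k$, a record consists of independent signs with means $aV_j$. Thus $J\le ka^2\le J_0$.

Assign $\lfloor n/k\rfloor$ users to each coordinate, and let them report it by randomized response. A report has mean $\beta V_j$, where $\beta=a\tanh(\epsilon/2)$. We have $\lfloor n/k\rfloor\beta^2\ge0.1$. So the Hellinger affinity between the two laws of the reports on coordinate $j$ is

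$$(1-\beta^2)^{\lfloor n/k\rfloor/2}\le e^{-0.05}.$$

Hence $I(V_j;\Pi)\ge c$, and $I(V;\Pi)\ge ck$.

(b) Let $k\ge2$. A record is $(j,V_j)$ with $j$ uniform in $\{1,\dots,k\}$, so $J=\log2$. Put $\gamma=\rho(\lambda-1)(4k)^{1-\lambda}$. A user sends the record with probability $\gamma/2$, sends a uniform one of the $2k$ symbols with probability $\gamma/2$, and otherwise sends a blank. For any two inputs,

$$e^{(\lambda-1)D_\lambda}\le1+\gamma(2k+1)^{\lambda-1}\le1+\rho(\lambda-1).$$

Thus $D_\lambda\le\rho$.

Take $n=\lceil k/\gamma\rceil$, which is of order $k^\lambda$. With probability at least $1/4$, independently of $V$, exactly one message has index $j$. Its sign then equals $V_j$ with probability $3/4$. Thus $I(V;\Pi)\ge ck$. □

### C. Proofs of the Lower Bounds in Section VI

*Proof of Theorem 3:* Let $\mathcal V$ be an $\alpha$-packing of diameter $\delta\in[\alpha,2]$, and fix $\theta_0\in\mathcal V$. Let the noise have density $\phi(w)=\frac{15}{16}(1-w^2)_+^2$. Then $\phi'$ is Lipschitz and $\phi'^2\le15\phi$. Let $\omega$ be the standard Cauchy density, and put

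$$q=(1-\delta^2/8)\phi+(\delta^2/8)\omega .$$

For real $s$, Taylor's formula gives

$$|\phi(w-s)-q(w)|\le|s\phi'(w)|+Cs^2\mathbf 1\{|w|\le1+|s|\}+\tfrac{\delta^2}8|\phi(w)-\omega(w)| .$$

Since $q\ge\phi/2$ and $q\ge\delta^2\omega/8$, it follows that

$$\chi^2\big(\phi(\cdot-s)\,\|\,q\big)\le C\big(s^2+s^4(1+|s|)^3/\delta^2+\delta^2\big).$$

Put $s=\langle x,\theta-\theta_0\rangle$ with $\theta\in\mathcal V$. By Khintchine's inequality, the right side has expectation at most $C\delta^2$. So every model in the packing is within KL divergence $C\delta^2$ of the single law in which $y-\langle x,\theta_0\rangle$ has density $q$. Therefore $J\le C\delta^2$.

Accuracy $\alpha/3$ identifies the element of $\mathcal V$. Corollary 1 and $\delta\ge\alpha$ give

$$n\epsilon^2\ge c\,\frac{\log^2|\mathcal V|}{\delta^2}\ge\frac c{\alpha^2}\Big(\frac{\alpha^2\log|\mathcal V|}{\delta^2}\Big)^2 .$$

Taking the supremum over $\mathcal V$ proves the theorem. □

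*Proof of Theorem 4:* Let $\Pi_\theta$ be the transcript law in the model of Lemma 3. With expectation under $\Pi_0$, define

$$M=e^{2\epsilon}\,\mathbb E\sum_t\int\frac{M_{h_{P_0,z}}}{F_{P_0}(z)}\,dz .$$

Lemmas 2 and 3 give $\operatorname{tr}M\le e^{6\epsilon}n\epsilon^2$. Together with the chain rule and $\mathrm{KL}\le\chi^2$, they also give $\mathrm{KL}(\Pi_0\|\Pi_e)\le\|e\|_M^2$ for every $e\in\Theta$.

Let $\theta,\theta'\in\Theta$ satisfy $\|\theta-\theta'\|\ge\alpha$, and put $e=(\theta-\theta')/2$. Both $e$ and $-e$ lie in $\Theta$. Accuracy $\alpha/3$ forces $\mathrm{TV}(\Pi_e,\Pi_{-e})\ge0.8$. So one of these two laws is at distance at least $0.4$ from $\Pi_0$. Pinsker's inequality gives $\|e\|_M^2\ge0.32$, and hence $\|\theta-\theta'\|_M\ge1$. Thus $\alpha^2M$ is feasible for $\mathsf W(\alpha)$. □

*Proof of Theorem 5:* Use the same Gaussian model. Fix the coins and a user with channel $Q$. Put $g_z=Q(z\mid\cdot)/Q(z\mid\xi_0)-1$, so that $|g_z|\le e^\epsilon-1$. By Lemma 3, the KL divergence between this user's message laws under $\theta$ and $\theta'$ is at most

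$$e^\epsilon\int Q(z\mid\xi_0)(P_\theta g_z-P_{\theta'}g_z)^2\,dz\le\|\theta-\theta'\|_{M_Q}^2 .$$

Here $M_Q=e^\epsilon\int Q(z\mid\xi_0)M_{g_z}\,dz$, and $\operatorname{tr}M_Q\le9\epsilon^2$.

Sum these matrices over the users and average over the coins. The result $M$ has trace at most $9n\epsilon^2$. For $V$ uniform on any $\alpha$-packing $\mathcal V$, convexity of KL gives $I(V;\Pi)\le(\operatorname{diam}_M\mathcal V)^2$. By (1), the matrix $2.5\alpha^2M$ is feasible for $\mathsf T(\alpha)$. Hence

$$\mathsf T(\alpha)\le23\,n\epsilon^2\alpha^2.\tag{8}$$

□

### D. Proofs of the Remaining Results in Section VI

*Proof of Theorem 6:* We first analyze $\bar Z$. For $a\sim N(0,G)$ and fixed $x$,

$$\|x\|_G\,\mathbb E\big[a\operatorname{sign}\langle a,x\rangle\big]=\sqrt{2/\pi}\,Gx .$$

Hence $\mathbb E\bar Z=M\theta'$, where $\theta'=\mathbb E\big[xy\min\{1,B/(|y|\|x\|_G)\}\big]$.

The variable $\|x\|_G^2$ is a convex combination of squares of unit marginals of $x$. So $\|x\|_G$ and $y$ are sub-Gaussian with absolute constants. By isotropy and Cauchy–Schwarz,

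$$\|\theta'-\theta\|\le\big(\mathbb E\big[y^2\mathbf 1\{|y|\|x\|_G>B\}\big]\big)^{1/2}\le Ce^{-cB}.$$

Choose $B=C\log(2+\operatorname{tr}M/\alpha^2)$, so that $\|\theta'-\theta\|_M\le\alpha/8$.

If $\|u\|_M\le1$, then $\langle u,a_i\rangle$ is Gaussian with variance at most $1/\operatorname{tr}M$. So $\langle u,\bar Z\rangle$ is an average of i.i.d. variables with sub-Gaussian norm at most $CB\sqrt{\operatorname{tr}M}/\epsilon$. Let $K$ be a large absolute constant, and take $n\ge CKB^2\operatorname{tr}M/(\alpha^2\epsilon^2)$. The sub-Gaussian Hoeffding inequality [24] gives

$$\mathbb P\big(|\langle u,\bar Z-M\theta\rangle|>r\big)\le2e^{-Kr^2/\alpha^2}\qquad\text{for }\|u\|_M\le1,\ r\ge\alpha/4.\tag{9}$$

Whenever $\theta$ passes all tests, so does $\hat\theta$. Then $e=(\theta-\hat\theta)/2$ lies in $\Theta$ and satisfies

$$|\langle u,Me\rangle|\le r\qquad\text{for every test }(u,r).\tag{10}$$

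(a) Let $M_0$ attain $\mathsf W$. Put $M=\mathsf HM_0$ and $r=\alpha\sqrt{\mathsf H}/2$. By convexity, $\Theta$ contains two points at distance exactly $\alpha$. So $\mathsf H\ge\log2$ and $r\ge\alpha/4$.

Let $\mathcal N$ be a maximal $\alpha$-separated subset of $\{v\in\Theta:\|v\|\le3\alpha\}$. Then $\log|\mathcal N|\le36\mathsf H$. Use the tests $(u,r)$ with $u\in U(\mathcal N,r)$. By (9), $\theta$ passes all of them with probability at least $0.9$.

Every $d\in D(r)$ has $\|d\|_{M_0}<\alpha$, and hence $\|d\|<\alpha$. Suppose that $\|e\|\ge3\alpha$. Rescale $e$ to have norm $3\alpha$. It still lies in $\Theta$ and satisfies (10). Lemma 4 puts it within $\alpha$ of $D(r)$, so its norm is below $2\alpha$. This is a contradiction. Thus $\|\hat\theta-\theta\|<6\alpha$.

(b) Let $M$ attain $\mathsf T$, and put $r_\ell=2^{\ell-2}\alpha$. Let $L\ge1$ be the least integer with $r_L\ge\sqrt{\mathsf T}$. Then $D(r_L)=\Theta$ and $L\le C\log(2+\mathsf T/\alpha^2)$.

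Let $\mathcal N_\ell$ be a maximal $\alpha$-separated subset of $D(r_\ell)$. Feasibility of $M$ gives $\log|\mathcal N_\ell|\le4r_\ell^2/\alpha^2$. For $1\le\ell\le L$, use the tests $(u,r_{\ell-1})$ with $u\in U(\mathcal N_\ell,r_{\ell-1})$. By (9), the probability that $\theta$ fails a test is at most

$$\sum_{\ell\ge1}2\exp\big(-(K-16)\,r_{\ell-1}^2/\alpha^2\big)\le0.1 .$$

If $\theta$ passes, Lemma 4 gives

$$\operatorname{dist}(e,D(r_{\ell-1}))\le\operatorname{dist}(e,\mathcal N_\ell)\le\operatorname{dist}(e,D(r_\ell))+\alpha .$$

Hence $\operatorname{dist}(e,D(r_0))\le L\alpha$. Every $d\in D(r_0)$ has $\|d\|<\alpha$, since otherwise the packing $\{0,d\}$ would violate feasibility. So $\|\hat\theta-\theta\|\le2(L+1)\alpha$. □

*Proof of Corollary 2:* (a) For $s\ge1$, dividing an $s\alpha$-packing by $s$ gives an $\alpha$-packing. So $\mathsf T$ is non-increasing. If $n$ users achieve accuracy $\beta$, then (8) gives $\mathsf T(15\beta)\le\mathsf T(3\beta)\le n\epsilon^2(15\beta)^2$. Thus $\alpha_n\le15\beta$.

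For the upper bound, apply Theorem 6(b) at scale $C\alpha_n\log(2+n)$. By monotonicity it needs at most $n$ users. If that scale exceeds $\operatorname{diam}\Theta$, output $0$.

(b) Let $M$ attain $\mathsf W(\alpha)$, let $\mathcal V$ be an $\alpha$-packing, and let $g\sim N(0,M)$. Sudakov's inequality [24] gives

$$c\alpha\sqrt{\log|\mathcal V|}\le\mathbb E\max_{v\in\mathcal V}\langle g,v\rangle\le\operatorname{diam}(\mathcal V)\sqrt{\operatorname{tr}M}.$$

Hence $\mathsf H\le C\mathsf W$. The claim now follows from Theorems 4 and 6(a).

(c) Theorems 3 and 4 give $\mathsf H\le C\sqrt u$ and $\mathsf W\le Cu$. Substitute these in Theorem 6(a). □

*Proof of Theorem 7:* Let $M$ be feasible for $\mathsf T(3\alpha)$, with diagonal blocks $M_j$. Block $j$ has a subspace of dimension at least $k/2$ on which $M_j\preceq(2\operatorname{tr}M_j/k)I$. The unit ball of this subspace lies in $\Theta$ and contains a $3\alpha$-packing of size at least $2^{k/2}$. Feasibility gives $\operatorname{tr}M_j\ge c\alpha^2k^2$. So $\mathsf T(3\alpha)\ge c\alpha^2k^3$, and Theorem 5 gives the lower bound.

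For the upper bound, let $g$ be a unit vector and let $\tau,\delta\le1/2$. Averaging $\mathcal R_B(y\langle g,x\rangle)$ with $B=C\log(1/\tau)$ estimates $\langle g,\theta\rangle$ within $\tau$, with failure probability $\delta$. This uses $C\log^2(1/\tau)\log(1/\delta)/(\tau^2\epsilon^2)$ users.

For $g$ uniform on the unit sphere of block $j$, there are absolute constants $c_0,C_0$ such that

$$c_0\|\theta_j\|\le\sqrt k\,|\langle g,\theta\rangle|\le C_0\|\theta_j\|$$

with probability at least $0.8$. Put $\gamma=c_0\alpha^2/6$. In the first round, draw $C\log k$ such directions in each block, and estimate each inner product within $\gamma/\sqrt k$. Keep a block if the median estimate of $\sqrt k\,|\langle g,\theta\rangle|$ exceeds $2\gamma$.

With probability at least $0.95$, every kept block has norm at least $\gamma/C_0$, and every discarded block has norm at most $3\gamma/c_0=\alpha^2/2$. So at most $C_0/\gamma$ blocks are kept. The discarded blocks have total squared norm at most $\alpha^2/2$.

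In the second round, estimate the $O_\alpha(k)$ kept coordinates to total squared error $\alpha^2/2$, with probability at least $0.95$. Each round uses at most $C_\alpha k^2\log^4(k)/\epsilon^2$ fresh users. □

### E. Proofs in Sections VII and VIII

*Proof of Theorem 8:* For the lower bound, take standard Gaussian noise. By [5, Theorem 1], an $\epsilon$-LDP channel maps two laws at total variation distance $\tau$ to laws at KL divergence at most $4(e^\epsilon-1)^2\tau^2$. Given $x_i$, the laws of $y_i$ under $\theta$ and $\theta'$ have $\tau\le|\langle x_i,\theta-\theta'\rangle|/2$.

Apply the chain rule given the covariates, and then average over them. The KL divergence between the server's two views is at most $3n\epsilon^2\|\theta-\theta'\|^2$. By (1), every $\alpha$-packing satisfies $0.4\log|\mathcal V|\le3n\epsilon^2(\operatorname{diam}\mathcal V)^2$. This proves the lower bound.

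For the upper bound, user $i$ sends $\mathcal R_B(y_i)$. Put $M=\mathsf HI$ and

$$\bar Z=\frac{\mathsf H}n\sum_ix_i\,\mathcal R_B(y_i).$$

As in Theorem 6, $\mathbb E\bar Z=M\theta'$, now with $\|\theta'-\theta\|\le Ce^{-cB^2}$. For $\|u\|_M\le1$, the variables averaged in $\langle u,\bar Z\rangle$ have sub-Gaussian norm at most $CB\sqrt{\mathsf H}/\epsilon$. So (9) holds with $B^2=C\log(2+\mathsf H/\alpha^2)$ and $n\ge CKB^2\mathsf H/(\alpha^2\epsilon^2)$. The rest of the proof of Theorem 6(a) applies with $M_0=I$. □

*Proof of Theorem 9:* For $V$ uniform on an $\alpha$-packing of diameter $\delta$, convexity of KL gives $J\le m\kappa\delta^2$. Corollary 1 and $\delta\ge\alpha$ give (4).

Let $N(\alpha)$ be the packing number. For a large constant $s$ and all small $\alpha$, we have $\log(N(\alpha)/N(s\alpha))\ge c'\alpha^{-\gamma}$. The space is covered by $N(s\alpha)$ balls of radius $s\alpha$. One of them contains an $\alpha$-packing of size at least $N(\alpha)/N(s\alpha)$. Hence $\mathsf H(\alpha)\ge c'\alpha^{-\gamma}/(4s^2)$.

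Take $\alpha^{2+2\gamma}$ to be a small constant multiple of $1/(nm\psi)$. Then (4) fails. So, for some $f$, the error exceeds $\alpha/3$ with probability more than $0.1$. The risk is therefore at least $\alpha^2/90$. □

## References

[1] D. Wang and J. Xu, "On sparse linear regression in the local differential privacy model," *IEEE Trans. Inf. Theory*, vol. 67, no. 2, 2021.

[2] L. Birgé, "Approximation dans les espaces métriques et théorie de l'estimation," *Z. Wahrsch. Verw. Gebiete*, vol. 65, 1983.

[3] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, vol. 27, 1999.

[4] M. Neykov, "On the minimax rate of the Gaussian sequence model under bounded convex constraints," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[5] J. C. Duchi, M. I. Jordan, and M. J. Wainwright, "Minimax optimal procedures for locally private estimation," *J. Amer. Stat. Assoc.*, vol. 113, 2018.

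[6] J. Duchi and R. Rogers, "Lower bounds for locally private estimation via communication complexity," in *Proc. COLT*, 2019.

[7] J. Acharya, C. L. Canonne, Z. Sun, and H. Tyagi, "Unified lower bounds for interactive high-dimensional estimation under information constraints," in *Proc. NeurIPS*, 2023.

[8] L. P. Barnes, W.-N. Chen, and A. Özgür, "Fisher information under local differential privacy," *IEEE J. Sel. Areas Inf. Theory*, vol. 1, 2020.

[9] V. Feldman, "A general characterization of the statistical query complexity," in *Proc. COLT*, 2017.

[10] F. Chen and A. Rakhlin, "Decision making in changing environments: Robustness, query-based learning, and differential privacy," preprint, 2025.

[11] Y. Issartel, "Functional estimation under local differential privacy: General lower bounds and applications to entropy and power sums," 2026, *arXiv:2611.25063*.

[12] L. Zhu, M. Ding, V. Aggarwal, J. Xu, and D. Wang, "Improved analysis of sparse linear regression in local differential privacy model," 2023, *arXiv:2310.07367*.

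[13] Y. Zhang, J. Tuo, M. Ding, Y. Ma, and D. Wang, "On the limits of sparse linear model with shuffled differential privacy," 2026, *arXiv:2610.32822*.

[14] L. Chua, B. Ghazi, R. Kumar, P. Manurangsi, Z. Sun, and C. Zhang, "Convex optimization with local label differential privacy: Tight bounds in all privacy regimes," 2026, *arXiv:2605.10200*.

[15] A. Edmonds, A. Nikolov, and J. Ullman, "The power of factorization mechanisms in local and central differential privacy," in *Proc. STOC*, 2020.

[16] J. Acharya, C. L. Canonne, Z. Sun, and H. Tyagi, "The role of interactivity in structured estimation," in *Proc. COLT*, 2022.

[17] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, 1976.

[18] V. Anantharam, A. Gohari, S. Kamath, and C. Nair, "On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover," 2013, *arXiv:1304.6133*.

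[19] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA*, 2012.

[20] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Relat. Fields*, vol. 176, 2020.

[21] A. Juditsky and A. Nemirovski, "On polyhedral estimation of signals via indirect observations," *Electron. J. Statist.*, vol. 14, 2020.

[22] M. Joseph, J. Mao, S. Neel, and A. Roth, "The role of interactivity in local differential privacy," in *Proc. FOCS*, 2019.

[23] A. Guntuboyina and B. Sen, "Covering numbers for convex functions," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[24] R. Vershynin, *High-Dimensional Probability*. Cambridge, U.K.: Cambridge Univ. Press, 2018.
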